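\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{A Short Analysis of Early-Stopped Mirror Descent\\
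for Noisy Sparse Phase Retrieval via Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Wu and Rebeschini: mirror descent with the hyperbolic entropy, stopped early, estimates a $k$-sparse vector from about $k^2$ noisy quadratic Gaussian measurements at a nearly minimax-optimal rate, if no non-zero entry of the vector is too small. We observe that the iterates are kept in a favorable region because the empirical risk starts below its saddle level and never increases. The same decrease of the risk gives linear convergence. All the probabilistic estimates come from Bernstein's inequality and a net of sparse vectors. One argument covers discrete and continuous time, and it slightly improves the sample size, the warm-up time and the discrete-time contraction factor of the original theorem.
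\end{abstract}

%==============================================================
\section{Introduction}

Noisy sparse phase retrieval asks for an estimate of a vector $\x^\star\in\R^n$ with at most $k$ non-zero entries, given sensing vectors $\A_j$ and measurements
\begin{equation}\label{eq:model}
Y_j=(\A_j^\top\x^\star)^2+\varepsilon_j,\qquad j=1,\dots,m.
\end{equation}
For Gaussian sensing vectors, a signal of unit norm and noise of size $\sigma$, an error of order $\sigma\sqrt{k\log n/m}$ is optimal up to a logarithmic factor \cite{LM15,CLM16}. Cai, Li and Ma \cite{CLM16} attained this error by thresholded gradient descent, with $m$ of order $k^2$ up to logarithms.

Wu and Rebeschini \cite{WR21}, extending their work on the noiseless problem \cite{WR20}, proved that thresholding is unnecessary when the non-zero entries are at least of order $1/\sqrt k$. It is enough to run mirror descent with the hyperbolic entropy on the least-squares risk and to stop early. Their proof follows the Bregman divergence to the signal, and it has two long components. The first confines the iterates to a region on which this divergence decreases \cite[Lemma 8]{WR21}. It sorts the coordinates into several classes and is carried out separately in continuous and in discrete time. The second is a set of uniform concentration bounds \cite[Lemmas 6, 7 and 11--17]{WR21}, which use Gaussian comparison, Lipschitz extensions, an induction over subsets and estimates of Lagrange multipliers. We know of no later simplification of this proof.

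In this work we prove the same convergence results \cite[Theorems 3 and 4]{WR21} with the empirical risk as the only potential. Confinement becomes a statement about a sublevel set, and the concentration bounds reduce to one scalar inequality and a union bound. The continuous-time theorem follows by letting the step size tend to zero. No result of \cite{WR20,WR21} is assumed.

Several ingredients are taken from earlier work. From \cite{WR20,WR21} we keep the division into a warm-up stage and a linear stage, the idea of bounding the gradient error by the $\ell_1$-norm of the iterate, and the comparison of growth rates on and off the support. Such comparisons appear earlier in sparse linear regression \cite{VKR19,ZYH19}. Descent inequalities for mirror descent are standard \cite{BBT17}, and have been applied to phase retrieval with a quartic mirror map in \cite{BSTV18,GFB22}. Deducing a linear rate from gradient domination is due to Polyak \cite{P63}. Our reduction to sparse vectors is a dual form of \cite[Lemma 3.1]{PV13}.

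Sections \ref{sec:spr} and \ref{sec:md} introduce the risk and the algorithm. Section \ref{sec:main} states the results and explains the argument, and Section \ref{sec:proofs} derives the results from four supporting lemmas. These are proved in Appendix \ref{app:support}, using a form of Bernstein's inequality given in Appendix \ref{app:tech}.

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$, let $\S$ be the support of $\x^\star$, and let $\x_J$ be the restriction of $\x$ to $J\subseteq[n]$. Inequalities between vectors hold coordinatewise. For a random variable $Z$ we put $\|Z\|_{L^q}=(\E|Z|^q)^{1/q}$ and $\|Z\|_{\psi_1}=\sup_{q\ge1}\|Z\|_{L^q}/q$. The letter $C$ stands for absolute constants that may change from line to line. We assume $n\ge2$ and $k\le n$.

%==============================================================
\section{Sparse phase retrieval}\label{sec:spr}

The algorithm is run on the empirical risk
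\begin{equation}\label{eq:risk}
F(\x)=\frac1{4m}\sum_{j=1}^m\bigl((\A_j^\top\x)^2-Y_j\bigr)^2 .
\end{equation}
Suppose that $\|\x^\star\|_2=1$, that the $\A_j$ are standard Gaussian, and that the noise is centered and independent of them. Up to an additive constant, $\E F$ then equals
\begin{equation}\label{eq:pop}
f(\x)=\frac{a^2-3b^2+8}{12},\qquad\text{where}\quad
a=a(\x)=3\|\x\|_2^2-1,\quad b=b(\x)=2\x^\top\x^\star .
\end{equation}
Its derivatives are
\begin{equation}\label{eq:popgrad}
\nabla f(\x)=a\x-b\x^\star,\qquad
\nabla^2f(\x)=a\mathbf I+6\x\x^\top-2\x^\star\x^{\star\top}.
\end{equation}
In particular, $\nabla^2f(\x)\preceq35\,\mathbf I$ when $\|\x\|_2\le2$. Both $f$ and $\nabla f$ vanish at $\pm\x^\star$. The saddle points of $f$ are the points with $a=b=0$, where $f=2/3$. The set of points at or below the saddle level is therefore
\begin{equation}\label{eq:level}
\{f\le 2/3\}=\{|a|\le\sqrt3\,|b|\}.
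\end{equation}
This identity is the starting point of our proof.

%==============================================================
\section{Mirror descent algorithms}\label{sec:md}

For $\beta>0$, the hyperbolic entropy \cite{GHS20} and its Bregman divergence are
\[
\Phi(\x)=\sum_{i=1}^n\Bigl(x_i\arcsinh\frac{x_i}{\beta}-\sqrt{x_i^2+\beta^2}\Bigr),\qquad
D_\Phi(\y,\x)=\Phi(\y)-\Phi(\x)-\langle\nabla\Phi(\x),\y-\x\rangle .
\]
We work with the dual variable $\bth=\nabla\Phi(\x)$, so that $x_i=\beta\sinh\theta_i$. Mirror descent \cite{NY83} in continuous time is the flow
\begin{equation}\label{eq:cont}
\frac{d}{dt}\bth(t)=-\nabla F(\X(t)),\qquad \X(t)=\beta\sinh\bth(t),
\end{equation}
or equivalently $\frac{d}{dt}\X=-(\nabla^2\Phi(\X))^{-1}\nabla F(\X)$. In discrete time it is the Euler scheme for this flow with step size $\eta>0$,
\begin{equation}\label{eq:disc}
\bth^{t+1}=\bth^t-\eta\nabla F(\X^t),\qquad \X^t=\beta\sinh\bth^t .
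\end{equation}
Both start from the point proposed in \cite{WR21a}, a multiple of one standard basis vector:
\begin{equation}\label{eq:init}
\X(0)=\X^0=\sqrt{\bar Y/3}\;\mathbf e_{I_0},\qquad
\bar Y=\frac1m\sum_{j=1}^mY_j,\qquad
I_0\in\operatorname*{arg\,max}_{i\in[n]}\frac1m\sum_{j=1}^mY_jA_{ji}^2 .
\end{equation}

%==============================================================
\section{Main results}\label{sec:main}

The data do not determine the sign of the signal, so errors are measured by
\[
\dist(\x^\star,\x)=\min_{\pm}\|\x\pm\x^\star\|_2,\qquad
\dist_\Phi(\x^\star,\x)=\min_\pm D_\Phi(\pm\x^\star,\x).
\]
We need the Bregman divergence only to state the conclusion in its original form. The conversion uses the following bound from \cite{WR20}, which we reprove in Section \ref{sec:bregman}.

\begin{lemma}\label{lem:bregman}
Let $\mu>0$, and suppose that $|x_i^\star|\ge\mu$ and $x_i/x_i^\star\ge1/2$ for all $i\in\S$. Then
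$D_\Phi(\x^\star,\x)\le\mu^{-1}\|\x-\x^\star\|_2^2+\|\x_{\S^c}\|_1$.
\end{lemma}

Fix any $c_\star>0$. In what follows, $c_s,c,c_1,c_2$ are suitable positive constants that depend only on $c_\star$, and $c_p,c_3$ are positive absolute constants.

\begin{assumption}\label{ass}
The vector $\x^\star\ne\mathbf 0$ satisfies $|\S|\le k$ and $|x_i^\star|\ge c_\star\|\x^\star\|_2/\sqrt k$ for $i\in\S$. In \eqref{eq:model}, the $\A_j$ and $\varepsilon_j$ are mutually independent, with $\A_j\sim\mathcal N(\mathbf 0,\mathbf I_n)$, $\E\varepsilon_j=0$ and $\|\varepsilon_j\|_{\psi_1}\le\sigma$. Finally,
\[
m\ge c_s\Bigl(1+\frac{\sigma^2}{\|\x^\star\|_2^4}\Bigr)\max\{k^2\log^2n,\ \log^3n\}.
\]
\end{assumption}

Define
\[
\Lambda=\log\frac{\|\x^\star\|_2}{\beta},\qquad
\delta=\sqrt{\frac{n\beta}{\|\x^\star\|_2}},\qquad
\rho=c\max\Bigl\{\sqrt{c_\star\sqrt k\,\delta},\ \frac{\sigma}{\|\x^\star\|_2^2}\sqrt{\frac{k\log n}{m}}\Bigr\}.
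\]

\begin{theorem}\label{thm:cont}
Under Assumption \ref{ass}, the following holds with probability at least $1-c_pn^{-10}$. Take $\beta\le c_1\|\x^\star\|_2/n^3$, let $\X(t)$ solve \eqref{eq:cont} and \eqref{eq:init}, and put $T_2=\inf\{t>0:\dist(\x^\star,\X(t))\le\rho\|\x^\star\|_2\}$. There is a time $T_1$ with
\[
T_1\le\frac{c_2k\Lambda}{\|\x^\star\|_2^3},\qquad
T_2\le T_1+\frac{4\sqrt k\,\Lambda}{c_\star\|\x^\star\|_2^3},
\]
such that
\begin{align*}
\frac{\dist_\Phi(\x^\star,\X(t))}{\|\x^\star\|_2}
&\le\frac{6\sqrt k}{c_\star}\exp\Bigl(-\frac{c_\star\|\x^\star\|_2^3}{4\sqrt k}(t-T_1)\Bigr)
&&\text{for }T_1\le t\le T_2,\\
\|\X_{\S^c}(t)\|_1&\le\delta\|\x^\star\|_2&&\text{for }0\le t\le T_2.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:disc}
Under Assumption \ref{ass}, the following holds with probability at least $1-c_pn^{-10}$. Take $\beta\le c_1\|\x^\star\|_2/n^3$ and $\eta\le c_3/\|\x^\star\|_2^3$, let $\X^t$ be given by \eqref{eq:disc} and \eqref{eq:init}, and put $T_2=\inf\{t>0:\dist(\x^\star,\X^t)\le\rho\|\x^\star\|_2\}$. There is a time $T_1$ with
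\[
T_1\le\frac{c_2k\Lambda}{\eta\|\x^\star\|_2^3},\qquad
T_2\le T_1+\frac{4\sqrt k\,\Lambda}{c_\star\eta\|\x^\star\|_2^3},
\]
such that
\begin{align*}
\frac{\dist_\Phi(\x^\star,\X^t)}{\|\x^\star\|_2}
&\le\frac{6\sqrt k}{c_\star}\Bigl(1-\frac{c_\star\eta\|\x^\star\|_2^3}{4\sqrt k}\Bigr)^{t-T_1}
&&\text{for }T_1\le t\le T_2,\\
\|\X^t_{\S^c}\|_1&\le\delta\|\x^\star\|_2&&\text{for }0\le t\le T_2.
\end{align*}
\end{theorem}

\textbf{Relation to the original statements.}
These results imply Theorems 3 and 4 of \cite{WR21}, and are stronger in three respects. The sample size involves $\log^3n$ in place of $\log^5n$, the bound on $T_1$ has no factor $\log(k\Lambda)$, and the discrete-time contraction factor has $4$ in place of $8$. As in \cite{WR21}, the time $T_1$ in our proof marks the point at which every support coordinate has reached half of its target value.

\textbf{Statistical rate.}
If $\sigma>0$ and $\beta$ is small enough, the second term in $\rho$ is the larger one. The relative error at time $T_2$ is then at most $c\,\sigma\|\x^\star\|_2^{-2}\sqrt{k\log n/m}$. This is within a factor of order $\sqrt{\log n}$ of the lower bound in \cite[Theorem 5]{WR21}, a separate result that we do not revisit.

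\subsection{Proof ideas}

Let $\|\x^\star\|_2=1$ and $x_i^\star\ge\mu=c_\star/\sqrt k$ on $\S$. By \eqref{eq:popgrad}, the flow \eqref{eq:cont} reads
\begin{equation}\label{eq:idea}
\frac{d}{dt}\theta_i=bx_i^\star-aX_i+\text{error}.
\end{equation}
Concentration makes the error a small multiple of $\mu^2\|\X\|_1$. This is a small multiple of $\mu b$ while the iterate is non-negative on $\S$ and negligible elsewhere. It remains to compare $a$ with $b$.

Most of the proof of \cite[Lemma 8]{WR21} is spent on the inequality $a\le\sqrt3\,b$. By \eqref{eq:level}, this inequality holds wherever the population risk is below its saddle level. The initial point lies below that level, and mirror descent decreases the empirical risk. Allowing for the difference between the two risks, we obtain $|a|\le1.8\,b$ along the path.

Now \eqref{eq:idea} shows that $\theta_i$ grows at speed at least $\mu b/20$ if $i\in\S$ and $X_i\le x_i^\star/2$. Off the support, $\theta_i$ moves at a small fraction of this speed. Hence the support coordinates reach half of their targets long before any other coordinate matters. From then on the squared gradient dominates the excess risk, so the descent inequality that gave confinement also gives a linear rate.

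%==============================================================
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:bregman}}\label{sec:bregman}

The divergence is a sum over coordinates. For $i\in\S$, the second derivative $(y^2+\beta^2)^{-1/2}$ of the $i$th summand of $\Phi$ is at most $2/\mu$ for $y$ between $x_i$ and $x_i^\star$. By Taylor's formula, this coordinate contributes at most $(x_i-x_i^\star)^2/\mu$. A coordinate $i\notin\S$ contributes $\sqrt{x_i^2+\beta^2}-\beta\le|x_i|$. \qed

\subsection{Proof of Theorem \ref{thm:disc}}

Let $\alpha=\|\x^\star\|_2$. Replacing $(\x^\star,\varepsilon_j,\beta,\eta)$ by $(\x^\star/\alpha,\varepsilon_j/\alpha^2,\beta/\alpha,\alpha^3\eta)$ divides the iterates and $D_\Phi$ by $\alpha$. The same holds for the flow if time is multiplied by $\alpha^3$. We therefore assume $\|\x^\star\|_2=1$ in the rest of the paper. Put
\[
\mu=\frac{c_\star}{\sqrt k},\qquad\gamma=10^{-3},\qquad R=F-f,\qquad
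\tn{\x}=\max\{\|\x\|_2,\ \mu\|\x\|_1\},
\]
and let $\mathcal B=\{\x:\tn{\x}\le3\}$. Since $\mu^2|\S|\le1$, we have $\mu\le1$ and
\begin{equation}\label{eq:norm}
\tn{\x}\le\|\x\|_2+\|\x_{\S^c}\|_1 .
\end{equation}

Randomness enters only through the first supporting lemma.

\begin{lemma}\label{lem:conc}
There is an absolute constant $C_0$ such that, if Assumption \ref{ass} holds with $c_s$ large enough, then with probability at least $1-c_pn^{-10}$ we have $I_0\in\S$, $|\bar Y-1|\le\gamma\mu$, and
\begin{align}
\|\nabla R(\x)\|_\infty&\le\gamma\mu^2\|\x\|_1&&\text{for all }\x\in\mathcal B,\label{eq:c1}\\
\|\nabla R(\x)-\nabla R(\y)\|_\infty&\le\gamma\mu\,\tn{\x-\y}&&\text{for all }\x,\y\in\mathcal B,\label{eq:c2}\\
\|\nabla R(\x^\star)\|_\infty&\le C_0\sigma\sqrt{\log n/m}.\label{eq:c3}
\end{align}
\end{lemma}

We work on this event, which depends on neither $\beta$ nor $\eta$. It is unchanged when $\x^\star$ is replaced by $-\x^\star$, so we may assume $x^\star_{I_0}>0$. Changing the sign of a coordinate $i\neq I_0$ in $\x^\star$ and in every $\A_j$ preserves the event and reflects the trajectory. So we may also assume $x_i^\star\ge\mu$ for all $i\in\S$.

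Next we fix the constants. Let
\[
\omega=\frac1\gamma\Bigl(\delta+\frac{C_0\sigma}{\mu}\sqrt{\frac{\log n}{m}}\Bigr).
\]
We take $c_1\le1$, so that $\beta\le n^{-3}$ and $\delta\le1$. Then $\delta\le\sqrt\delta\le\rho/(c\sqrt{c_\star})$ and $\sigma\mu^{-1}\sqrt{\log n/m}\le\rho/(cc_\star)$. Also $\sqrt k\,\delta\le\sqrt{c_1}$ and $\sigma^2k\log n/m\le2/c_s$. Choosing first $c$ large, then $c_1$ small and $c_s$ large, and finally $c_3=\gamma$, we obtain
\begin{equation}\label{eq:const}
\max\{\delta,27\omega^2\}\le\rho^2\le1,\qquad\delta\le\gamma\mu,\qquad\eta\le\gamma .
\end{equation}
In particular $\beta\le\delta^2\le\gamma\delta$ and $\Lambda\ge1$.

We will show that the iterates stay in the set
\[
\mathcal X=\bigl\{\x\in\R^n:\ \x_\S\ge\mathbf 0,\ \ \|\x_{\S^c}\|_1\le\delta,\ \ \tfrac1{10}\le\|\x\|_2\le2\bigr\}.
\]
It contains $\X^0$ and $\x^\star$, and it is contained in $\mathcal B$ by \eqref{eq:norm}. For $\x\in\mathcal X$ we have $\|\x_\S\|_1\ge\frac1{10}-\delta\ge\|\x_{\S^c}\|_1$, and hence
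\begin{equation}\label{eq:b}
\frac{\mu}{10}\le\mu\|\x\|_1\le2\mu\|\x_\S\|_1\le b(\x)\le4 .
\end{equation}

The other three supporting lemmas are deterministic. The first is the empirical version of \eqref{eq:level}.

\begin{lemma}\label{lem:level}
If $\x\in\mathcal X$ and $F(\x)\le F(\X^0)$, then $|a(\x)|\le1.8\,b(\x)$ and $\frac15\le\|\x\|_2\le\frac32$. Moreover, $F(\X^0)-F(\x^\star)\le1$.
\end{lemma}

The second describes one step. For $i\in\S$, let $\bar\theta_i=\arcsinh(x_i^\star/(2\beta))$ be the dual value of $x_i^\star/2$.

\begin{lemma}\label{lem:step}
Let $\x\in\mathcal X$ satisfy $F(\x)\le F(\X^0)$. Let $\x^+$ be its successor under \eqref{eq:disc}, and let $\bth,\bth^+$ be their dual variables. Then $\frac1{10}\le\|\x^+\|_2\le2$, $F(\x^+)\le F(\x)$, and
\begin{align}
\theta_i^+&\ge\min\{\theta_i,\bar\theta_i\}+\eta\mu\,b(\x)/20&&\text{for }i\in\S,\label{eq:on}\\
|\theta_i^+-\theta_i|&\le3\gamma\,\eta\mu\,b(\x)&&\text{for }i\notin\S.\label{eq:off}
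\end{align}
If in addition $\x_\S\ge\x_\S^\star/2$, then $\x^+_\S\ge\x_\S^\star/2$ and
\begin{equation}\label{eq:descent}
F(\x^+)\le F(\x)-0.45\,\eta\mu\,\|\nabla F(\x)_\S\|_2^2 .
\end{equation}
\end{lemma}

The third is a gradient domination inequality, valid down to distance $\omega$ from the signal.

\begin{lemma}\label{lem:pl}
Let $\x\in\mathcal X$ satisfy $\x_\S\ge\x^\star_\S/2$, and put $r=\|\x-\x^\star\|_2^2$ and $H=F(\x)-F(\x^\star)$. If $r\ge\omega^2$, then $H\ge\frac23r$ and $\|\nabla F(\x)_\S\|_2^2\ge\frac23H$. If $r<\omega^2$, then $H\le18\omega^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
We measure progress by
\[
\tau_t=\eta\mu\sum_{u<t}b(\X^u),\qquad\text{and set}\qquad N=\inf\{t:\tau_t>100\Lambda\}.
\]

\textbf{Confinement.}
We claim that for all $t<N$,
\begin{equation}\label{eq:ind}
\begin{gathered}
\X^t\in\mathcal X,\qquad F(\X^t)\le F(\X^0),\\
\theta_i^t\ge\min\{\tau_t/20,\bar\theta_i\}\quad(i\in\S),\qquad
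|\theta_i^t|\le3\gamma\tau_t\quad(i\notin\S).
\end{gathered}
\end{equation}
This holds at $t=0$. Suppose that it holds at $t$ and that $t+1<N$. Lemma \ref{lem:step} gives the last three statements at $t+1$, and also the sign and $\ell_2$-norm conditions in the definition of $\mathcal X$. For $i\notin\S$ we get $|\theta_i^{t+1}|\le300\gamma\Lambda\le\Lambda/3$. Since $\beta\le n^{-3}$, it follows that
\[
\|\X^{t+1}_{\S^c}\|_1\le n\beta e^{\Lambda/3}=n\beta^{2/3}=\delta\,(n^3\beta)^{1/6}\le\delta .
\]
This proves \eqref{eq:ind}. By \eqref{eq:b},
\begin{equation}\label{eq:clock}
\eta\mu^2/10\le\tau_{t+1}-\tau_t\le4\eta\mu\qquad\text{for }t<N,
\end{equation}
so $N$ is finite.

\textbf{Stage (i): warm-up.}
Let $T_1$ be the first $t\ge0$ with $\X^t_\S\ge\x^\star_\S/2$. By \eqref{eq:clock}, some $t<N$ has $40\Lambda\le\tau_t\le41\Lambda$. As $\bar\theta_i\le\log(1+1/\beta)\le2\Lambda$, \eqref{eq:ind} shows that $T_1$ is at most this $t$. Thus $\tau_{T_1}\le41\Lambda$, and \eqref{eq:clock} gives
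\begin{equation}\label{eq:T1}
T_1\le\frac{410\Lambda}{\eta\mu^2},\qquad\quad
\bar T:=T_1+\frac{4\Lambda}{\eta\mu}<T_1+\frac{59\Lambda}{4\eta\mu}\le N .
\end{equation}
The first inequality is the asserted bound on $T_1$, with $c_2=410/c_\star^2$.

\textbf{Stage (ii): linear convergence.}
For $T_1\le t\le\bar T$, Lemma \ref{lem:step} gives $\X^t_\S\ge\x_\S^\star/2$, so Lemma \ref{lem:pl} applies. Let $H_t=F(\X^t)-F(\x^\star)$. In the first case of that lemma we have $H_t\ge0$, and \eqref{eq:descent} gives $H_{t+1}\le(1-0.3\eta\mu)H_t$. In the second case, $H_{t+1}\le H_t\le18\omega^2$. Since $H_{T_1}\le1$ by Lemma \ref{lem:level}, induction yields
\[
H_t\le\max\{\lambda_t,18\omega^2\},\qquad\text{where }\lambda_t=(1-\eta\mu/4)^{t-T_1}.
\]
Lemma \ref{lem:pl} also gives $\|\X^t-\x^\star\|_2^2\le\max\{\omega^2,\frac32H_t\}$. Using \eqref{eq:const}, we have shown that
\begin{equation}\label{eq:summary}
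\begin{aligned}
&\X^t\in\mathcal X&&\text{for }0\le t\le\bar T,\\
&\X^t_\S\ge\tfrac12\x^\star_\S\quad\text{and}\quad
\|\X^t-\x^\star\|_2^2\le\max\{\tfrac32\lambda_t,\rho^2\}&&\text{for }T_1\le t\le\bar T.
\end{aligned}
\end{equation}

\textbf{Stopping.}
Let $T$ be the first $t\ge T_1$ with $\frac32\lambda_t\le\rho^2$. We have $T>T_1$ because $\rho\le1$. We have $T\le\bar T$ because $\frac32\lambda_{\lfloor\bar T\rfloor}\le2\beta<\delta\le\rho^2$. By \eqref{eq:summary}, $T_2\le T\le\bar T$. This gives the bound on $T_2$ and the bound on $\|\X^t_{\S^c}\|_1$.

For $T_1\le t\le T$ we have $\rho^2\le3\lambda_t$, since one step decreases $\lambda_t$ by a factor less than $2$. So $\|\X^t-\x^\star\|_2^2$ and $\delta$ are both at most $3\lambda_t$, and Lemma \ref{lem:bregman} gives
\[
D_\Phi(\x^\star,\X^t)\le\frac{3\lambda_t}{\mu}+3\lambda_t\le\frac{6\sqrt k}{c_\star}\,\lambda_t .\qedhere
\]
\end{proof}

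\subsection{Proof of Theorem \ref{thm:cont}}

We keep the same normalization, event and constants, and write $T_1^\eta$ for the warm-up time of the iteration with step size $\eta$. By \eqref{eq:T1}, there is a sequence $\eta\to0$ along which $\eta T_1^\eta$ converges to some $T_1\le410\Lambda/\mu^2$. Put $\lambda_t=e^{-\mu(t-T_1)/4}$, and define $T$ by $\frac32\lambda_T=\rho^2$. Since $\frac32\beta<\rho^2\le1$, we have $T_1<T<T_1+4\Lambda/\mu$.

For small $\eta$ in the sequence, \eqref{eq:summary} shows that the Euler polygons of \eqref{eq:cont} on $[0,T]$ stay in a fixed compact set. The vector field $\bth\mapsto-\nabla F(\beta\sinh\bth)$ is smooth, so these polygons are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $[0,T]$. The limit satisfies the integral form of \eqref{eq:cont}, so it is the unique solution. Passing to the limit in \eqref{eq:summary}, and using continuity at $t=T_1$, we find that $\X(t)\in\mathcal X$ on $[0,T]$ and that
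\[
\X_\S(t)\ge\tfrac12\x^\star_\S,\qquad\|\X(t)-\x^\star\|_2^2\le\tfrac32\lambda_t\qquad\text{for }T_1\le t\le T .
\]
Hence $T_2\le T$. On $[T_1,T]$ we also have $\delta\le\rho^2\le\frac32\lambda_t$, so Lemma \ref{lem:bregman} gives $D_\Phi(\x^\star,\X(t))\le3\lambda_t/\mu$. All the claims follow. \qed

%==============================================================
\section{Conclusion}

We have derived the guarantees of Wu and Rebeschini for early-stopped mirror descent from the monotonicity of the empirical risk. Starting below the saddle level keeps the two coefficients of the population gradient comparable, and each coordinate can then be followed on its own. The requirement that $m$ be of order $k^2$ comes only from Lemma \ref{lem:conc}. The rest of the argument is deterministic, and applies to any data that satisfy the conclusions of that lemma, with parameters as in \eqref{eq:const} and $\beta\le n^{-3}$.

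%==============================================================
%==============================================================
\appendix

\section{Proof of supporting lemmas}\label{app:support}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
We have $\nabla R(\x)=\Delta(\x,\x,\x)-\W\x$, where
\begin{align*}
\Delta(\bu,\bv,\bw)&=\frac1m\sum_{j=1}^m(\A_j^\top\bu)(\A_j^\top\bv)(\A_j^\top\bw)\A_j-\E\bigl[(\A_1^\top\bu)(\A_1^\top\bv)(\A_1^\top\bw)\A_1\bigr],\\
\W&=\frac1m\sum_{j=1}^mY_j\A_j\A_j^\top-\bigl(\mathbf I+2\x^\star\x^{\star\top}\bigr).
\end{align*}
Put $\gamma'=\gamma/50$, $\nu=\sqrt{\log n/m}$ and $L=24\log(mn)$. The three numbers
\begin{equation}\label{eq:small}
(1+\sigma)\nu/\mu^2,\qquad L\nu,\qquad L\nu^2/\mu^4
\end{equation}
can be made as small as we wish by taking $c_s$ large in terms of $c_\star$. For the first, this is immediate from Assumption \ref{ass}. The other two decrease in $m$ for $m\ge4$, so it suffices to consider $m=c_s\max\{k^2\log^2n,\log^3n\}\le c_sn^4$. There $L\le C\log c_s\log n$, and they are at most $C\log c_s/\sqrt{c_s}$ and $C\log c_s/(c_\star^4c_s)$.

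We apply Lemma \ref{lem:tech} below, and work on its event $G$. A product of two standard Gaussian variables, independent or not, has $\psi_1$-norm at most $2$ by the Cauchy--Schwarz inequality. In particular $\|Y_j\|_{\psi_1}\le2+\sigma$.

\textbf{Step 1: terms involving the observations.}
Use Lemma \ref{lem:tech} with $s=1$ for the pairs
\[
(U_j,V_j)=(A_{ji}A_{jl},\,Y_j),\qquad(1,\,Y_j),\qquad(A_{ji}\A_j^\top\x^\star,\,\varepsilon_j),\qquad i,l\in[n].
\]
Note that $\nabla R(\x^\star)=-\frac1m\sum_j\varepsilon_j(\A_j^\top\x^\star)\A_j$. Since the numbers in \eqref{eq:small} are small, outside an event of probability $Cn^{-19}$ we obtain \eqref{eq:c3} and
\begin{equation}\label{eq:W}
\max_{i,l}|W_{il}|\le\gamma'\mu^2,\qquad|\bar Y-1|\le\gamma'\mu^2 .
\end{equation}
The quantity maximized in \eqref{eq:init} is $1+2(x_i^\star)^2+W_{ii}$. It exceeds $1+\mu^2$ on $\S$ and is less than $1+\mu^2$ off $\S$, so $I_0\in\S$.

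\textbf{Step 2: the cubic term.}
For integers $1\le s\le\lceil\mu^{-2}\rceil$, let $K_s=\{\bu:\|\bu\|_2\le1,\ \|\bu\|_1\le\sqrt s\}$. For each $J\subseteq[n]$ of size $\min\{s,n\}$, the usual volume bound gives a $\frac12$-net of the unit sphere of $\R^J$ with at most $5^s$ points. The union $\mathcal N_s$ of these nets lies in $K_s$ and has at most $(5n)^s$ points. Given $\y\in\R^n$, let $J$ index its $\min\{s,n\}$ largest entries in modulus. For $\bu\in K_s$,
\begin{equation}\label{eq:net}
|\langle\y,\bu\rangle|\le\|\y_J\|_2+\sqrt s\,\|\y_{J^c}\|_\infty\le2\|\y_J\|_2\le4\max_{\bv\in\mathcal N_s}|\langle\y,\bv\rangle| .
\end{equation}
Now use Lemma \ref{lem:tech} with $U_j=A_{ji}\A_j^\top\bu$ and $V_j=(\A_j^\top\bv)(\A_j^\top\bw)$, for every $s$, every $i\in[n]$ and all $\bu,\bv,\bw\in\mathcal N_s$. For each $s$ there are at most $n(5n)^{3s}\le n^{11s}$ choices, so the total failure probability is at most $\sum_{s\ge1}2n^{-10s}\le4n^{-10}$. Applying \eqref{eq:net} to each of the three arguments of $\Delta$ in turn extends the bound from $\mathcal N_s$ to $K_s$ at the cost of a factor $64$. As $s\le2\mu^{-2}$ and the numbers in \eqref{eq:small} are small,
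\begin{equation}\label{eq:Delta}
\|\Delta(\bu,\bv,\bw)\|_\infty\le C\sqrt s\,(\nu+sL\nu^2)\le\gamma'\mu^2\sqrt s\qquad\text{for all }\bu,\bv,\bw\in K_s .
\end{equation}

\textbf{Step 3: proof of \eqref{eq:c1} and \eqref{eq:c2}.}
For non-zero $\x\in\mathcal B$, the vector $\bu=\x/\tn{\x}$ has $1\le\|\bu\|_1\le1/\mu$. It lies in $K_s$ for $s=\lceil\|\bu\|_1^2\rceil\le2\|\bu\|_1^2$, so
\[
\|\Delta(\x,\x,\x)\|_\infty\le\sqrt2\,\gamma'\mu^2\,\tn{\x}^2\|\x\|_1\le13\gamma'\mu^2\|\x\|_1 .
\]
Adding $\|\W\x\|_\infty\le\gamma'\mu^2\|\x\|_1$, which follows from \eqref{eq:W}, gives \eqref{eq:c1}.

The unit ball of $\tn{\cdot}$ lies in $K_s$ for $s=\lceil\mu^{-2}\rceil$. For $\x,\y\in\mathcal B$ and $\bd=\x-\y$, we have
\[
\nabla R(\x)-\nabla R(\y)=\Delta(\bd,\x,\x)+\Delta(\y,\bd,\x)+\Delta(\y,\y,\bd)-\W\bd .
\]
By \eqref{eq:W} and \eqref{eq:Delta}, the $\ell_\infty$-norm of this vector is at most $(27\sqrt2+1)\gamma'\mu\,\tn{\bd}$, which gives \eqref{eq:c2}.
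\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:level}]
Let $\x\in\mathcal X$. Integrating \eqref{eq:c1} along the segment from $\mathbf 0$ to $\x$ and using \eqref{eq:b}, we get $|R(\x)-R(\mathbf 0)|\le\frac\gamma2\mu^2\|\x\|_1^2\le\frac\gamma2b^2$. By \eqref{eq:pop}, the function $\Psi=12(F-R(\mathbf 0))-8$ therefore satisfies
\[
|\Psi-(a^2-3b^2)|\le6\gamma b^2\qquad\text{on }\mathcal X .
\]
At $\X^0$ we have $|a|=|\bar Y-1|\le\mu$ and $b=2x^\star_{I_0}\sqrt{\bar Y/3}\ge\mu$, so $\Psi(\X^0)<0$. If $F(\x)\le F(\X^0)$, then $\Psi(\x)<0$, and hence $a^2\le(3+6\gamma)b^2\le(1.8\,b)^2$. This implies $\bigl|3\|\x\|_2^2-1\bigr|\le3.6\|\x\|_2$, which forces $\frac15\le\|\x\|_2\le\frac32$. Finally, $a=b=2$ at $\x^\star$, so $\Psi(\X^0)-\Psi(\x^\star)\le8+24\gamma\le12$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $\g=\nabla F(\x)$. By Lemma \ref{lem:level}, \eqref{eq:c1} and \eqref{eq:b},
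\begin{equation}\label{eq:g}
|g_i-(ax_i-bx_i^\star)|\le\gamma\mu b,\qquad|a|\le1.8\,b,\qquad\tfrac15\le\|\x\|_2\le\tfrac32,\qquad b\le3 .
\end{equation}
In particular $\|\g\|_\infty\le12$.

\textbf{Step 1: single coordinates.}
For $i\notin\S$ we have $|x_i|\le\delta\le\gamma\mu$, so $|g_i|\le3\gamma\mu b$. This is \eqref{eq:off}. For $i\in\S$, let $h(y)=\arcsinh(y/\beta)-1.8\,\eta by$. This function increases on $[0,2]$, because $h'\ge\frac13-6\eta>0$ there. With $y=\min\{x_i,x_i^\star/2\}$, we get from \eqref{eq:g}
\[
\theta_i^+\ge h(x_i)+\eta b(x_i^\star-\gamma\mu)\ge h(y)+\eta b(x_i^\star-\gamma\mu)
\ge\min\{\theta_i,\bar\theta_i\}+\eta b(0.1x_i^\star-\gamma\mu).
\]
Since $x_i^\star\ge\mu$, this proves \eqref{eq:on}. It follows that $\x_\S\ge\x_\S^\star/2$ implies $\x^+_\S\ge\x^\star_\S/2$.

\textbf{Step 2: length of the step.}
Let $\bd=\x^+-\x$. By the mean value theorem, $d_i=-\eta w_ig_i$, where $w_i=\beta\cosh\xi_i$ for some $\xi_i$ between $\theta_i$ and $\theta_i^+$. We have $0<w_i\le e^{12\eta}\beta\cosh\theta_i\le2(|x_i|+\beta)$. Hence, by \eqref{eq:norm},
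\[
\tn{\bw}\le2\bigl(\tfrac32+\delta+n\beta\bigr)\le4,\qquad\tn{\bd}\le48\eta\le\tfrac1{10}.
\]
Thus $\frac1{10}\le\|\x^+\|_2\le2$ and $\x^+\in\mathcal B$.

\textbf{Step 3: descent.}
Let $Q=\sum_iw_ig_i^2$, so that $\langle\g,\bd\rangle=-\eta Q$. We have $\|\bd\|_2^2\le\eta^2\|\bw\|_\infty Q$, and $\|\bd\|_1^2\le\eta^2\|\bw\|_1Q$ by the Cauchy--Schwarz inequality. Hence $\tn{\bd}^2\le4\eta^2Q$. Both $\nabla^2f\preceq35\,\mathbf I$ and \eqref{eq:c2} hold on the segment from $\x$ to $\x^+$, so
\[
F(\x^+)-F(\x)\le-\eta Q+\tfrac{35}2\|\bd\|_2^2+\tfrac{\gamma\mu}2\,\tn{\bd}\,\|\bd\|_1\le-\eta Q+72\eta^2Q\le-0.9\,\eta Q .
\]
In particular $F(\x^+)\le F(\x)$. If $\x_\S\ge\x^\star_\S/2$, then $w_i\ge\min\{x_i,x_i^+\}\ge\mu/2$ for $i\in\S$, and \eqref{eq:descent} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pl}]
Let $\z=\x-\x^\star$ and $\zeta=\z^\top\x^\star$. The hypothesis gives $\zeta\ge-\frac12$. Substitute $a=2+6\zeta+3r$ and $b=2+2\zeta$ in \eqref{eq:pop} and \eqref{eq:popgrad}, and apply the arithmetic-geometric mean inequality to the terms in brackets:
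\begin{align*}
f(\x)&=r+3r\zeta+\bigl[\tfrac34r^2+2\zeta^2\bigr]\ge r\bigl(1+3\zeta+\sqrt6\,|\zeta|\bigr)\ge0.7\,r,\\
\langle\nabla f(\x),\z\rangle-f(\x)&=r+6r\zeta+\bigl[\tfrac94r^2+2\zeta^2\bigr]\ge r\bigl(1+6\zeta+3\sqrt2\,|\zeta|\bigr)\ge0.1\,r .
\end{align*}
Taylor's formula at $\x^\star$ also gives $f(\x)\le\frac{35}2r$.

Put $\ell=\max\{\sqrt r,\omega\}$. Then $\delta\le\gamma\ell$, and $\mu\|\z\|_1\le\tn{\z}\le2\ell$ by \eqref{eq:norm}. By \eqref{eq:c2}, \eqref{eq:c3} and the definition of $\omega$, we have $\|\nabla R\|_\infty\le3\gamma\mu\ell$ on the segment from $\x^\star$ to $\x$. Therefore
\[
|H-f(\x)|\le6\gamma\ell^2,\qquad
\langle\nabla F(\x)_\S,\z_\S\rangle\ge\langle\nabla f(\x),\z\rangle-a\|\x_{\S^c}\|_2^2-6\gamma\ell^2 ,
\]
and here $a\|\x_{\S^c}\|_2^2\le11\delta^2\le\gamma\ell^2$.

If $r<\omega^2$, then $H\le(\frac{35}2+6\gamma)\omega^2\le18\omega^2$. If $r\ge\omega^2$, then $\ell^2=r$, and
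\[
H\ge(0.7-6\gamma)r\ge\tfrac23r,\qquad
\langle\nabla F(\x)_\S,\z_\S\rangle\ge H+(0.1-13\gamma)r\ge H .
\]
By the Cauchy--Schwarz inequality, $\|\nabla F(\x)_\S\|_2^2\ge H^2/r\ge\frac23H$.
\end{proof}

%==============================================================
\section{Technical lemmas}\label{app:tech}

We use the following two-sided form of Bernstein's inequality.

\begin{theorem}[{\cite[Theorem 2.10]{BLM13}}]\label{thm:bernstein}
Let $Z_1,\dots,Z_m$ be independent, and let $v,M>0$ satisfy $\sum_j\E|Z_j|^q\le\frac{q!}2vM^{q-2}$ for all integers $q\ge2$. For every $p>0$, with probability at least $1-2e^{-p}$,
\[
\Bigl|\sum_{j=1}^m(Z_j-\E Z_j)\Bigr|\le\sqrt{2vp}+Mp .
\]
\end{theorem}

Recall that $\nu=\sqrt{\log n/m}$ and $L=24\log(mn)$. Define the events
\[
G_j=\bigl\{\|\A_j\|_\infty^2\le L,\ (\A_j^\top\x^\star)^2\le L\bigr\},\qquad G=\bigcap_{j=1}^mG_j .
\]

\begin{lemma}\label{lem:tech}
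We have $\P[G^c]\le4n^{-11}$. Let $s\ge1$, and let $U_j,V_j$ be functions of $(\A_j,\varepsilon_j)$ such that $\|U_j\|_{\psi_1}\le2$, $\|V_j\|_{\psi_1}\le\kappa$, and $|U_j|\le\sqrt s\,L$ on $G_j$. Then on $G$, outside an event of probability at most $2n^{-21s}$,
\[
\Bigl|\frac1m\sum_{j=1}^m\bigl(U_jV_j-\E[U_jV_j]\bigr)\Bigr|\le C\kappa\sqrt s\,(\nu+sL\nu^2).
\]
\end{lemma}

\begin{proof}
The Gaussian tail bound gives $\P[G_j^c]\le2(n+1)e^{-L/2}\le4n(mn)^{-12}$, and the first claim follows by a union bound. For the second, we may assume $\kappa>0$. Let $Z_j=U_jV_j\mathbf 1_{G_j}$, which equals $U_jV_j$ on $G$. For integers $q\ge2$, the Cauchy--Schwarz inequality and $q^q\le e^qq!$ give
\[
\E|Z_j|^q\le(\sqrt s\,L)^{q-2}\,\|U_j\|_{L^4}^2\|V_j\|_{L^{2q}}^q\le64\,q!\,(2e\kappa)^q(\sqrt s\,L)^{q-2}.
\]
Apply Theorem \ref{thm:bernstein} with $v=128(2e\kappa)^2m$, $M=2e\kappa\sqrt s\,L$ and $p=21s\log n$. This gives the stated bound for $|\frac1m\sum_j(Z_j-\E Z_j)|$. Finally, the truncation changes each mean by at most
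\[
\|U_j\|_{L^4}\|V_j\|_{L^4}\,\P[G_j^c]^{1/2}\le64\kappa/m\le C\kappa\nu .\qedhere
\]
\end{proof}

\end{document}
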